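\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\ddt{\frac{\d}{\d t}}
\def\eps{\varepsilon}
\def\wtx{\widetilde x}
\def\wtz{\widetilde z}
\def\upsi{{\underline\psi}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The exact consensus threshold for the symmetric Hegselmann--Krause model with monotone influence, reaction delay and anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hegselmann--Krause model with reaction delay and anticipation is a neutral system in which the delayed derivatives enter the nonlinear interaction. For symmetric connected networks and positive nonincreasing influence functions, continuous at zero, we find the necessary and sufficient condition for global asymptotic stability of consensus. At every level of anticipation, the critical delay is that of the linearized system. In particular, moderate anticipation restores consensus, from all initial data, for a range of delays at which consensus is otherwise unstable. Below the critical delay, solutions with compactly supported nonincreasing influence converge to clusters. Monotonicity is essential when the weights depend on the anticipated opinions: for every positive level of anticipation we construct a smooth positive influence function, maximal at zero, for which two agents oscillate periodically below the critical delay. The convergence proofs combine a convexity inequality with a sharp estimate in the frequency domain.
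\end{abstract}
\vspace{2mm}

\textbf{2020 MR Subject Classification}: 34K40, 34K20, 93D50, 93D10, 91D30.

\section{Introduction}\label{sec:Intro}

This paper is concerned with the question how much reaction delay a group of interacting agents can compensate by anticipation. We consider $N\geq 2$ agents with opinions $x_i=x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$. They react with a delay $\tau>0$, and we write $\wtx_i(t):=x_i(t-\tau)$. To make up for the delay, they extrapolate the outdated opinions linearly. This leads to the system
\begin{equation}\label{eq:HK}
 \dot x_i=\sum_{j=1}^N a_{ij}\,\psi(|\zeta_j-\zeta_i|)\,(\xi_j-\xi_i),\qquad i\in[N],
\end{equation}
where
\begin{equation}\label{def:xi}
 \xi_i:=\wtx_i+\lambda\tau\dot\wtx_i,\qquad \zeta_i:=\wtx_i+\theta\lambda\tau\dot\wtx_i .
\end{equation}
Here $\lambda\geq0$ is the level of anticipation, the constants $a_{ij}=a_{ji}\geq 0$ describe the network, and $\psi$ is the influence function of the Hegselmann--Krause model \cite{HK}. The parameter $\theta\in[0,1]$ lets us treat two natural modeling choices at once.
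\begin{itemize}
\item \textbf{Weights based on anticipated opinions ($\theta=1$).} The whole interaction is evaluated at the extrapolated states, as in the undelayed second-order model of Shu and Tadmor \cite{ST}.
\item \textbf{Weights based on observed opinions ($\theta=0$).} The agents move towards the extrapolated states, but decide whom to trust according to what they have observed.
\end{itemize}

The linear case $\psi\equiv1$ was studied by Haskovec \cite{Has-ant}. For weights with unit row sums he proved consensus under the condition $(1+\lambda)\tau<1/2$. In simulations with two agents he also found that moderate anticipation stabilizes solutions that would otherwise diverge, and he left the explanation of this effect open. His Lyapunov functional requires constant weights, so that for the nonlinear model it gives only local information.

For the linear system the exact threshold can be read off from the characteristic equation, and we claim no novelty for it. If $\mu_N$ is the largest eigenvalue of the network Laplacian, the condition for $\lambda=0$ is $\tau\mu_N<\pi/2$, see \cite{OM}. For $\lambda>0$ the linear system is a proportional-derivative protocol, and delay margins of such protocols are studied in \cite{Ma}. Much less is known about nonlinear systems. With transmission-type delay and no anticipation, consensus is reached for every length of the delay \cite{Has-direct}; see also \cite{CPP}. With reaction-type delay the convex hull of the opinions is no longer invariant. The results that we know of for this case exclude anticipation and give sufficient smallness conditions on the delay, often in terms of the initial datum; see the overview \cite{Has-over} and the recent work \cite{CHP}.

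We show that, on a connected network and for positive nonincreasing $\psi$ with $\psi(0)=\psi(0+)=1$, \emph{the linear threshold is also the threshold for global consensus in the nonlinear system}. This holds for all $\lambda$, $\theta$, $N$ and $d$, and we also decide the critical case. Stabilization by anticipation is therefore a global property of the nonlinear model. Below the same threshold we prove convergence to clusters under bounded confidence. For all-to-all coupling and slowly decaying $\psi$ we obtain a rate that is independent of $N$.

Whether linear stability implies global stability is the subject of the problems of Aizerman and Kalman in control theory. Positive answers are known for classes of scalar loops with delay, a monotone nonlinearity and a transfer function without zeros \cite{ZTCH}, and for neutral systems with a positive Green's function \cite{Gil}. In our problem anticipation creates a zero, the linear dynamics is oscillatory, and the interaction $z\mapsto\psi(|z|)z$ need not be monotone or even continuous. For $\lambda=0$ our dissipation estimate amounts to an application of the method of Popov \cite{PH}, which needs only the bounds $0\leq\psi\leq1$ and the gradient structure of the interaction. For $\lambda>0$ these properties do not suffice. We prove that for every $\lambda>0$ and $\theta>0$ the result fails for some smooth non-monotone $\psi$ with $0<\psi\leq\psi(0)=1$, already for two agents.

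Our proof uses instead the monotonicity of the \emph{missing} interaction $z\mapsto(1-\psi(|z|))z$. From it we derive an inequality which involves an average of the trajectory over future times. The use of such non-causal multipliers goes back to O'Shea \cite{OShea} and Zames and Falb \cite{ZF}. The main point here is that one explicit multiplier is admissible for all $\theta\in[0,1]$ and loses nothing at the linear threshold, for all $\lambda\geq0$.

The results are stated in Section \ref{sec:main}. Section \ref{sec:N2} deals with two agents and contains the counterexample. In Section \ref{sec:diss} we derive the dissipation estimate. We apply it to consensus in Section \ref{sec:cons}, and to clustering and large groups in Section \ref{sec:clust}.

\section{Assumptions and main results}\label{sec:main}

Throughout the paper $\lambda\geq0$, $\theta\in[0,1]$, $a_{ij}=a_{ji}\geq0$, and the graph formed by the pairs with $a_{ij}>0$ is connected. The Laplacian $L$, given by $(Lv)_i:=\sum_j a_{ij}(v_i-v_j)$, then has the eigenvalues $0=\mu_1<\mu_2\leq\dots\leq\mu_N$.

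Initial data are Lipschitz continuous functions on $[-\tau,0]$. Solutions are locally Lipschitz continuous and satisfy \eqref{eq:HK} for almost all $t>0$. On each interval $[n\tau,(n+1)\tau]$ the right-hand side is determined by the preceding interval. Hence there is a unique global solution for every bounded Borel function $\psi$.

By symmetry, the mean $X:=\frac1N\sum_i x_i$ is constant for $t\geq0$. We write $x-X:=(x_i-X)_{i\in[N]}$ and measure the distance from consensus by
\[
 M(t):=\max_{[t-\tau,t]}|x-X|+\tau\esssup_{[t-\tau,t]}|\dot x-\dot X|,
\]
with the Euclidean norm of $\R^{Nd}$. Consensus is called \emph{stable} if for each $\delta>0$ there is $\eta>0$ such that $M(0)<\eta$ implies $\sup_{t\geq0}M(t)<\delta$. It is \emph{globally asymptotically stable} if, in addition, $M(t)\to0$ along every solution. In that case $x_i(t)\to X(0)$ for all $i\in[N]$.

The function $w\mapsto-\cot(w)/w$ increases from $0$ to $\infty$ on $[\pi/2,\pi)$. We can therefore define
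\begin{equation}\label{def:kappa}
 \kappa=\kappa(\lambda):=w\sin w,\qquad\mbox{where } w\in[\pi/2,\pi) \mbox{ solves } \lambda w=-\cot w .
\end{equation}
Note that $\kappa(0)=\pi/2$ and $\kappa=(\lambda^2+w^{-2})^{-1/2}>(1+\lambda)^{-1}$.

\subsection{Nonincreasing influence functions}

Here we assume that
\begin{equation}\label{ass:psi}
 \psi:[0,\infty)\to[0,1] \mbox{ is nonincreasing},\qquad \psi(0)=\lim_{r\to0+}\psi(r)=1 .
\end{equation}
The value of $\psi(0)$ is only a normalization. Continuity away from zero is not required.

\begin{theorem}\label{thm:main}
Let $\psi$ satisfy \eqref{ass:psi} and be strictly positive.
\begin{enumerate}[(i)]
\item If $\tau\mu_N<\kappa(\lambda)$, then consensus is globally asymptotically stable for \eqref{eq:HK}, and $M(t)$ decays exponentially along each solution.
\item If $\tau\mu_N=\kappa(\lambda)$, then consensus is globally asymptotically stable if and only if $\psi(r)<1$ for all $r>0$.
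\item If $\tau\mu_N>\kappa(\lambda)$, then consensus is not stable.
\end{enumerate}
\end{theorem}

Unit row sums give $\mu_N\leq2$, so that part (i) contains the condition of \cite{Has-ant}. The next result covers bounded confidence, including the original choice $\psi=\mathbf 1_{[0,R]}$ of \cite{HK}.

\begin{theorem}\label{thm:clust}
Let $\psi$ satisfy \eqref{ass:psi}, let $R:=\sup\{r:\psi(r)>0\}\in(0,\infty]$, and let $\tau\mu_N<\kappa(\lambda)$. Then for every solution of \eqref{eq:HK} the limits $x_i^\infty:=\lim_{t\to\infty}x_i(t)$ exist. If $a_{ij}>0$, then either $x_i^\infty=x_j^\infty$ or $|x_i^\infty-x_j^\infty|\geq R$.
\end{theorem}

For the classical coupling $a_{ij}=1/N$ we have $\mu_2=\mu_N=1$, and the threshold does not depend on $N$. If $\psi$ does not decay too fast, the same is true for the rate at which the variance of the opinions tends to zero.

\begin{theorem}\label{thm:unif}
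Let $a_{ij}=1/N$ and $\tau<\kappa(\lambda)$. Let $\psi$ satisfy \eqref{ass:psi} and $\limsup_{r\to\infty}r^2\psi(r)=\infty$. Assume that, for some $R_0>0$ and all $i\in[N]$,
\[
 |x_i-X|+\tau|\dot x_i-\dot X|\leq R_0\qquad\mbox{almost everywhere on }[-\tau,0].
\]
Then $M(t)\leq Ce^{-\nu t}M(0)$ for $t\geq0$, where $C,\nu>0$ depend only on $\lambda$, $\tau$, $\psi$ and $R_0$.
\end{theorem}

\subsection{Non-monotone influence functions}

Without anticipation, Theorem \ref{thm:main}(i) holds for every continuous $\psi$ with values in $(0,1]$, see Remark \ref{rem:Popov}. This is no longer true with any positive amount of anticipation in the weights.

\begin{theorem}\label{thm:counter}
Let $N=2$, $d=1$, $\lambda>0$ and $\theta\in(0,1]$. There is $k_0<\kappa(\lambda)$ with the following property. Whenever $k_0<\tau\mu_N<\kappa(\lambda)$, there exists a smooth function $\psi:[0,\infty)\to(0,1]$, equal to $1$ outside a compact subset of $(0,\infty)$, such that \eqref{eq:HK} has a solution with $x_1-x_2$ periodic and nonconstant.
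\end{theorem}

The solution that we construct is Lipschitz continuous and piecewise smooth, with jumps in the derivative. We do not know whether monotonicity is needed when $\theta=0$ and $\lambda>0$.

\medskip
In all proofs we rescale time so that $\tau=1$. This replaces $a_{ij}$ by $\tau a_{ij}$, and we keep the notation $a_{ij}$, $L$, $\mu_j$ for the rescaled objects. The largest eigenvalue of the rescaled Laplacian, i.e., the original $\tau\mu_N$, is denoted by $k$. Since $x-X$ is again a solution, we assume that $X\equiv0$ on $[-1,\infty)$. Finally, we set
\[
 c:=\lambda\kappa=-\cos w\in[0,1).
\]

\section{The model case - two agents}\label{sec:N2}

For $N=2$ and $d=1$ the difference $z:=x_1-x_2$ solves
\begin{equation}\label{eq:N2}
 \dot z=-k\,\psi(|\zeta|)\,\xi,\qquad \xi=\wtz+\lambda\dot\wtz,\qquad \zeta=\wtz+\theta\lambda\dot\wtz .
\end{equation}
Conversely, each solution of \eqref{eq:N2} gives the solution $x_1=-x_2=z/2$ of \eqref{eq:HK}.

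\subsection{The threshold and stabilization by anticipation}

For $\psi\equiv1$ the characteristic equation of \eqref{eq:N2} is
\[
 1+kG(s)=0,\qquad G(s):=\frac{(1+\lambda s)e^{-s}}{s}.
\]
From \eqref{def:kappa} we get $\kappa(1+\ii\lambda w)=-\ii we^{\ii w}$, that is,
\begin{equation}\label{eq:crit}
 1+\kappa G(\ii w)=0 .
\end{equation}

\begin{lemma}\label{lem:root}
If $k>\kappa$, then $1+kG$ has a zero with positive real part.
\end{lemma}

\begin{proof}
Let $s=\sigma+\ii\omega$ with $\sigma\geq0$ and $\omega\in[\pi/2,\pi]$. An argument of $1/G(s)$ is
\[
 \Theta:=\omega+\arg s-\arg(1+\lambda s),
\]
and $\omega<\Theta\leq\omega+\pi/2$. Moreover,
\[
 \partial_\omega\Theta=1+\re\frac1s-\re\frac{\lambda}{1+\lambda s}\geq1-\frac1\omega>0 .
\]
Hence $\Theta=\pi$ has a unique solution $\omega(\sigma)$. It is continuous in $\sigma$, and $\omega(0)=w$. Along this curve $-1/G$ is real, equals $\kappa$ at $\sigma=0$ and tends to $+\infty$ as $\sigma\to\infty$. It therefore takes the value $k$ at some $\sigma>0$.
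\end{proof}

The function $w\sin w$ is strictly concave on $[\pi/2,\pi]$ and has positive slope at $\pi/2$. Thus $\kappa(\lambda)$ first increases and then decreases to zero. Its maximum is approximately $1.820$, attained at $\lambda\approx0.243$, and it exceeds $\kappa(0)$ for $0<\lambda<\lambda_1\approx0.488$. The first-order Taylor extrapolation is harmful, since $\kappa(1)\approx0.942$.

The simulations in \cite{Has-ant} use $a_{12}=1$, so that $k=2\tau$. The longest delay that can be compensated is then $\tau\approx0.910$. For $\tau=0.85$ the stabilizing values of $\lambda$ form an interval with endpoints close to $0.087$ and $0.400$. Both facts agree with the numerical findings reported there. By Theorem \ref{thm:main} they remain valid, globally, for every positive $\psi$ satisfying \eqref{ass:psi}.

\subsection{Periodic solutions - proof of Theorem \ref{thm:counter}}

A function $u$ is called $P$-antiperiodic if $u(t+P)=-u(t)$. To a bounded $P$-antiperiodic $u$ we associate the unique $P$-antiperiodic $z$ with $\dot z=-u$, the functions $\xi,\zeta$ from \eqref{eq:N2}, and
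\[
 \mathcal Au:=\kappa\xi-u=\kappa z(t-1)-c\,u(t-1)-u(t).
\]
We first find $u$ such that $0<u/\xi<\kappa$. Then we perturb it so that this ratio becomes a function of $|\zeta|$.

\begin{proof}
\emph{Step 1: a smooth profile.} The operator $\mathcal A$ multiplies $e^{\ii\omega t}$ by $\Delta(\omega):=-\kappa G(\ii\omega)-1$. We have $\Delta(w)=0$ by \eqref{eq:crit}. Since $|G(\ii\omega)|^2=\lambda^2+\omega^{-2}$, we have $\Delta(nw)\neq0$ for $n>1$. For the same reason $\Lambda:=-\Delta'(w)$ satisfies
\[
 \re\Lambda=-\frac{\d}{\d\omega}\log|G(\ii\omega)|\Big|_{\omega=w}>0 .
\]

For a positive $\pi$-periodic trigonometric polynomial $p$ we write $p(\varphi)\sin\varphi=\im\sum_n p_ne^{\ii n\varphi}$, where the sum is finite and runs over odd $n\geq1$. Then
\[
 p_1=\frac2\pi\int_0^\pi p(\varphi)\sin\varphi\,(\sin\varphi+\ii\cos\varphi)\,\d\varphi ,
\]
so $\re p_1>0$. By concentrating $p$ near a point of $(0,\pi)$ we can bring $\arg p_1$ arbitrarily close to any value in $(-\pi/2,\pi/2)$. Hence there are two such polynomials $p^\pm$ with $\pm\im(p_1^\pm/\Lambda)>0$. For $p$ on the segment between them, define
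\[
 u_{\eps,p}(\varphi):=\eps\im\sum_n\frac{p_n e^{\ii n\varphi}}{\Delta(n(w-\eps))}.
\]
As $\eps\to0+$, this converges to $\im(p_1e^{\ii\varphi}/\Lambda)$ in $C^1$, uniformly in $p$. For small $\eps$ we can thus choose $p=p^\eps$ on the segment with $u_{\eps,p}(0)=0$. The $p^\eps$ converge to the unique point of the segment at which $p_1/\Lambda$ is real. This quotient is positive, since $p_1$ and $\Lambda$ have positive real parts. Therefore $u_{\eps,p^\eps}$ converges in $C^1$ to a positive multiple of $\sin\varphi$. As it vanishes at $0$ and $\pi$, it is positive on $(0,\pi)$ for all small $\eps$.

Fix such an $\eps$ for which $P:=\pi/(w-\eps)>1$ is rational, and put $u_0(t):=u_{\eps,p^\eps}(\pi t/P)$. Both $u_0$ and $\mathcal Au_0=\eps p^\eps(\pi t/P)\sin(\pi t/P)$ are smooth, $P$-antiperiodic and positive on $(0,P)$.

\emph{Step 2: positivity up to the endpoints.} Let $\rho$ be rational with $0<2\rho<\min\{1,P-1\}$, and let $E:=(0,\rho)\cup(P-\rho,P)$. Let $g_0$ be the $P$-antiperiodic extension of $\mathbf 1_E$ from $(0,P)$. Then $g_0(t\pm1)=0$ for $t\in E$. Since $c>0$, we can set
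\[
 g(t):=g_0(t)-\frac3c\,g_0(t+1).
\]
The antiperiodic primitive of $g$ is $O(\rho)$, uniformly in $t$. On $E$ we therefore have $g=1$ and $\mathcal Ag=2+O(\rho)$. We fix $\rho$ so that $\mathcal Ag\geq1$ on $E$. For small $\eta>0$ and $u_1:=u_0+\eta g$, both $u_1$ and $\mathcal Au_1$ are then bounded below by a positive constant on $(0,P)$. The associated function $\zeta_1$ is piecewise smooth, with rational break points.

\emph{Step 3: the influence function.} Since $\theta\lambda>0$, every bounded $P$-antiperiodic $\zeta$ is associated with exactly one $u$, given by
\[
 z(t)=\int_0^\infty e^{-r}\zeta(t+1-\theta\lambda r)\,\d r,\qquad u(t)=\frac{z(t)-\zeta(t+1)}{\theta\lambda}.
\]
In particular, $u$, $\xi$ and $\mathcal Au$ depend continuously on $\zeta$ in the supremum norm.

Take a fine grid $\frac1n\Z$ that contains $P$ and the break points of $\zeta_1$. We approximate $\zeta_1$ uniformly by a $P$-antiperiodic step function on this grid, whose values on the cells in $(0,P)$ have distinct nonzero moduli. Then we give it a small nonzero slope on each cell. For the resulting function $\zeta$, the closures of the ranges of $|\zeta|$ over the cells in $(0,P)$ are pairwise disjoint intervals in $(0,\infty)$.

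If the approximation is close enough, $u$ and $\mathcal Au$ are still bounded below by a positive constant on $(0,P)$. So is $\kappa\xi=u+\mathcal Au$, and $u/\xi$ takes values in a compact subset of $(0,\kappa)$. Let $k_0<\kappa$ be its supremum. The grid is invariant under shifts by $1$, so $u$ and $\xi$ are smooth on each cell, up to its boundary. For $k>k_0$ the formula
\[
 \psi(|\zeta(t)|):=\frac{u(t)}{k\,\xi(t)}
\]
thus defines a smooth function with values in $(0,1)$ on a finite union of disjoint compact intervals in $(0,\infty)$. We extend it to a function $\psi$ as in the statement. Then \eqref{eq:N2} holds almost everywhere on $(0,P)$, and by antiperiodicity on $\R$.
\end{proof}

\section{The dissipation estimate}\label{sec:diss}

From now on \eqref{ass:psi} is in force. We need two ingredients: a substitute for the chain rule, and a trigonometric inequality.

\subsection{A convexity inequality}

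We define the potential and the forward average
\[
 U(z):=\int_0^{|z|}r\psi(r)\,\d r,\qquad Hy(t):=\int_0^\infty e^{-r}y(t+\lambda r)\,\d r .
\]
Clearly $0\leq U(z)\leq|z|^2/2$. For bounded Lipschitz $y$ we have $\lambda H\dot y=Hy-y$. The Fourier symbol of $H$ is $(1-\ii\lambda\omega)^{-1}$. Hence $2H-I$ has the symbol $e^{2\ii\arctan\lambda\omega}$ and is an isometry of $L^2(\R)$.

\begin{lemma}\label{lem:chain}
Let $y:\R\to\R^d$ be Lipschitz continuous, with $\dot y$ compactly supported. Set
\[
 \xi:=y+\lambda\dot y,\qquad \zeta:=y+\theta\lambda\dot y,\qquad q:=(1+\theta)Hy-\theta y,\qquad b:=(2H-I)\dot y,
\]
and
\[
 V:=\frac{2U(q)-(1-\theta)U(y)}{1+\theta}.
\]
Then, for all $T>0$,
\begin{equation}\label{est:chain}
 V(T)-V(0)\leq\int_0^T\psi(|\zeta|)\,\xi\cdot b\,\d t+\lambda\int_\R|\dot y|^2\,\d t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi:=1-\psi$ and $W(z):=\int_0^{|z|}r\chi(r)\,\d r=|z|^2/2-U(z)$. Since $\chi$ is nondecreasing and nonnegative,
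\begin{equation}\label{est:W}
 W(z')-W(z)\geq\tfrac12\chi(|z|)\left(|z'|^2-|z|^2\right)\geq\chi(|z|)\,z\cdot(z'-z)\qquad\mbox{for all } z,z'\in\R^d .
\end{equation}
It follows that the map $z\mapsto\chi(|z|)z$ is monotone. Taking left and right difference quotients in \eqref{est:W}, we also see that $\ddt W(z)=\chi(|z|)z\cdot\dot z$ almost everywhere along any Lipschitz curve. For $\lambda=0$ we have $q=\xi=\zeta=y$ and $b=\dot y$, so this chain rule gives \eqref{est:chain} with equality.

Let $\lambda>0$. The identity $\lambda H\dot y=Hy-y$ yields
\[
 q-\zeta=\lambda\dot q,\qquad (1+\theta)\lambda b=2q-\xi-\zeta .
\]
Since $\xi-\zeta=(1-\theta)\lambda\dot y$, we obtain
\begin{equation}\label{eq:xib}
 (1+\theta)\lambda\,\xi\cdot b=-|\xi-q|^2+\left(|q|^2-|\zeta|^2\right)-(1-\theta)\lambda\,\zeta\cdot\dot y .
\end{equation}
Two applications of \eqref{est:W} give
\[
 \chi(|\zeta|)\left(|q|^2-|\zeta|^2\right)\leq2\bigl(W(q)-W(\zeta)\bigr)\leq2\chi(|q|)\,q\cdot(q-\zeta)=2\lambda\ddt W(q).
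\]
Since $\zeta-y=\theta\lambda\dot y$, monotonicity gives
\[
 \chi(|\zeta|)\,\zeta\cdot\dot y\geq\chi(|y|)\,y\cdot\dot y=\ddt W(y),
\]
with equality if $\theta=0$. We multiply \eqref{eq:xib} by $\chi(|\zeta|)$ and conclude that
\[
 \chi(|\zeta|)\,\xi\cdot b\leq\dot V_0-\dot V,\qquad\mbox{where } V_0:=\frac{2|q|^2-(1-\theta)|y|^2}{2(1+\theta)} .
\]
Equivalently,
\begin{equation}\label{est:Vdot}
 \dot V\leq\psi(|\zeta|)\,\xi\cdot b+\bigl(\dot V_0-\xi\cdot b\bigr).
\end{equation}
The same argument with $\chi\equiv1$ shows that the last bracket is nonnegative. Its integral over $[0,T]$ is thus at most its integral over $\R$.

To evaluate the latter, put $p:=2Hy-y$. Then $\dot p=b$ and $\xi=p-\lambda b$, so that
\[
 \dot V_0-\xi\cdot b=\ddt\left(V_0-\tfrac12|p|^2\right)+\lambda|b|^2 .
\]
The functions $p$ and $q$ have the same limits as $y$ at $\pm\infty$. Hence $V_0-|p|^2/2$ vanishes there, and the integral equals $\lambda\int_\R|b|^2\,\d t=\lambda\int_\R|\dot y|^2\,\d t$. Integration of \eqref{est:Vdot} now gives \eqref{est:chain}.
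\end{proof}

\subsection{A sharp trigonometric inequality}

With $w$ from \eqref{def:kappa} we define
\[
 \beta:=\frac{\sin w}{w+\sin2w},\qquad \alpha:=\frac\beta\kappa .
\]
On $[\pi/2,\pi)$ we have $w+\sin2w\geq2\pi/3-\sqrt3/2>6/5$. Consequently, $0<\beta<5/6$.

\begin{lemma}\label{lem:trig}
For all real $\omega\neq0$,
\begin{equation}\label{est:trig}
 \frac{\sin\omega}{\omega}-\lambda\cos\omega-\alpha\cos(\omega-2\arctan\lambda\omega)+\alpha\lambda\kappa\leq\frac1\kappa .
\end{equation}
\end{lemma}

\begin{proof}
By evenness we may take $\omega>0$. Let $h=h(\omega):=\omega/2-\arctan\lambda\omega$. The imaginary part of the identity $(1-\ii\lambda\omega)e^{\ii\omega}=(1+\ii\lambda\omega)e^{2\ii h}$ gives
\[
 \frac{\sin\omega}{\omega}-\lambda\cos\omega=\frac{\sin2h}{\omega}+\lambda\cos2h .
\]
After multiplication by $\kappa$, inequality \eqref{est:trig} therefore becomes
\begin{equation}\label{est:trig2}
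 \frac{2\kappa}{\omega}\sin h\cos h\leq(1+\beta)(1-c)\cos^2h+(1-\beta)(1+c)\sin^2h .
\end{equation}
Since $1-c^2=\sin^2w$, the right-hand side is at least $2\sqrt{1-\beta^2}\,\sin w\,|\sin h\cos h|$, where $\sqrt{1-\beta^2}>1/2$. For $\omega\geq2\pi$ we have $\kappa/\omega\leq\frac12\sin w$, and \eqref{est:trig2} follows. For $\omega<2\pi$ we have $h\in(-\pi/2,\pi)$, and the left-hand side is nonpositive unless $h\in(0,\pi/2)$. It remains to prove that
\begin{equation}\label{est:trig3}
 2\kappa\,\frac{\tan h}{\omega}\leq(1+\beta)(1-c)+(1-\beta)(1+c)\tan^2h\qquad\mbox{whenever } 0<h<\frac\pi2 .
\end{equation}
This range contains $\omega=w$, because $h(w)=(\pi-w)/2$. We shall show that $\tan(h)/\omega$ lies below some affine function of $\tan^2h$ with equality at $w$, and then identify that function.

First we claim that there are $\gamma_0,\gamma_1\geq0$ such that
\begin{equation}\label{est:tangent}
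 \frac h\omega\leq\gamma_0+\gamma_1h^2\quad\mbox{whenever } h>0,\qquad\mbox{with equality at }\omega=w .
\end{equation}
For $\lambda=0$ this is clear. For $\lambda>0$,
\[
 \rho:=\frac h\omega=\frac12-\int_0^\lambda\frac{\d r}{1+r^2\omega^2}
\]
is a strictly increasing concave function of $\omega^2\geq0$. On the range $\rho\geq0$, both $\omega^2$ and $\rho^2$ are thus nonnegative, increasing and convex functions of $\rho$. The same holds for their product $h^2$, which runs through $[0,\infty)$. Therefore $\rho$ is a nonnegative, increasing and concave function of $h^2\in[0,\infty)$. Its tangent at $h(w)^2$ gives \eqref{est:tangent}.

Next, let $z:=\tan^2h$ and
\[
 A(z):=\frac{h}{\tan h}=\int_0^1\frac{\d r}{1+r^2z}.
\]
Since $h^2=zA(z)^2$, we obtain from \eqref{est:tangent}
\[
 \frac{\tan h}{\omega}\leq F(z):=\frac{\gamma_0}{A(z)}+\gamma_1zA(z),
\]
again with equality at $\omega=w$. The function $zA(z)$ is concave, as each $z/(1+r^2z)$ is. The function $1/A$ is concave too, since $2(A')^2\leq AA''$ by the Cauchy--Schwarz inequality. So $F$ lies below its tangent $\ell$ at $\tan^2h(w)$.

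The function $\omega\mapsto\ell(\tan^2h)-\tan(h)/\omega$ is thus nonnegative and vanishes at $w$. Hence its derivative vanishes at $w$ as well. These two conditions determine $\ell$. Indeed, with $\Gamma(\omega):=\tan h(\omega)$ we have
\[
 \Gamma(w)=\cot\frac w2,\qquad 2h'(w)=1+\frac{\sin2w}{w},\qquad \frac{\Gamma(w)}{w\Gamma'(w)}=\frac{\sin w}{2wh'(w)}=\beta .
\]
The slope of $\ell$ is therefore $(1-\beta)/(2w\Gamma(w))$, and
\[
 \ell(z)=\frac{1+\beta}{2w}\cot\frac w2+\frac{1-\beta}{2w}\,z\tan\frac w2 .
\]
Since $\sin w\cot\frac w2=1-c$ and $\sin w\tan\frac w2=1+c$, the right-hand side of \eqref{est:trig3} equals $2\kappa\ell(z)$. This proves \eqref{est:trig3}.
\end{proof}

\subsection{The estimate along solutions}

An edge is a pair $e=(i,j)$ with $i<j$ and $a_e:=a_{ij}>0$. For $v\in\R^{Nd}$ we write $v_e:=v_i-v_j$, so that $\sum_ea_e|v_e|^2=v\cdot Lv\leq k|v|^2$. With $\psi_e:=\psi(|\zeta_e|)$, system \eqref{eq:HK} reads
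\begin{equation}\label{eq:weak}
 \dot x\cdot v=-\sum_ea_e\psi_e\,\xi_e\cdot v_e\qquad\mbox{for all } v\in\R^{Nd}.
\end{equation}
We introduce the dissipation
\[
 D:=\sum_ea_e\psi_e|\xi_e|^2=-\dot x\cdot\xi .
\]
The choice $v=\dot x$ in \eqref{eq:weak} and the Cauchy--Schwarz inequality give
\begin{equation}\label{est:xdot}
 |\dot x|^2\leq k\sum_ea_e\psi_e^2|\xi_e|^2\leq kD\leq k^2|\xi|^2 .
\end{equation}
For integers $n\geq0$ let $m_n:=\max_{[n-1,n]}|x|$ and $l_n:=\esssup_{[n-1,n]}|\dot x|$. Then $M(n)=m_n+l_n$, and $M(t)\leq M(n)+M(n+1)$ for $t\in[n,n+1]$. If $k\leq\kappa$, then \eqref{est:xdot} implies
\begin{equation}\label{est:rec}
 l_{n+1}\leq\kappa m_n+c\,l_n,\qquad m_{n+1}\leq m_n+l_{n+1}.
\end{equation}

\begin{lemma}\label{lem:diss}
Let $k\leq\kappa$. There is a constant $C$, depending only on $\lambda$, such that every solution of \eqref{eq:HK} satisfies
\begin{equation}\label{est:diss}
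 \sup_{t\geq0}M(t)^2+\int_0^\infty\sum_ea_e\psi_e\Bigl(1-\frac k\kappa\psi_e\Bigr)|\xi_e|^2\,\d t\leq CM(0)^2 .
\end{equation}
In particular, $(1-k/\kappa)\int_0^\infty D\,\d t\leq CM(0)^2$ if $k<\kappa$.
\end{lemma}

\begin{proof}
Fix $T>0$. We stop the trajectory at time $T$ by setting
\[
 f:=\dot x\,\mathbf 1_{[-1,T]},\qquad y(t):=x(-1)+\int_{-\infty}^{t-1}f(s)\,\d s .
\]
Then $y=\wtx$ on $[0,T+1]$, and $|y|\leq S(T):=\max_{[-1,T]}|x|$ on $\R$. Define $q$ and $b$ from $y$ as in Lemma \ref{lem:chain}, and let $V_e$ be the function $V$ that belongs to $y_e$. On $[0,T]$ we consider the functional
\[
 \mathcal L(t):=\frac12|x(t)|^2+\alpha\sum_ea_eV_e(t).
\]
We have $\frac12\ddt|x|^2+D=\dot x\cdot(x-\xi)$. Lemma \ref{lem:chain} and \eqref{eq:weak} with $v=b$ give
\[
 \sum_ea_e\bigl(V_e(T)-V_e(0)\bigr)\leq-\int_0^T\dot x\cdot b\,\d t+\lambda\kappa\|f\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2(\R)$. On $[0,T]$ the function $x-\xi-\alpha b$ coincides with
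\[
 Kf(t):=\int_{t-1}^tf(s)\,\d s-\lambda f(t-1)-\alpha\bigl((2H-I)f\bigr)(t-1).
\]
Consequently,
\[
 \mathcal L(T)-\mathcal L(0)+\int_0^TD\,\d t\leq\int_0^Tf\cdot Kf\,\d t+\alpha\lambda\kappa\|f\|^2 .
\]
The real part of the Fourier symbol of $K+\alpha\lambda\kappa$ is the left-hand side of \eqref{est:trig}. By Plancherel's theorem and Lemma \ref{lem:trig},
\[
 \int_{-1}^Tf\cdot Kf\,\d t+\alpha\lambda\kappa\|f\|^2\leq\frac1\kappa\|f\|^2\leq\frac{M(0)^2}{\kappa}+\frac k\kappa\int_0^T\sum_ea_e\psi_e^2|\xi_e|^2\,\d t,
\]
where we used \eqref{est:xdot} in the last step. Denote by $J(T)\geq0$ the integral in \eqref{est:diss}, taken over $[0,T]$. We have shown that
\begin{equation}\label{est:L}
 \mathcal L(T)+J(T)\leq\mathcal L(0)+\frac{M(0)^2}{\kappa}-\int_{-1}^0f\cdot Kf\,\d t .
\end{equation}

The right-hand side depends on the future of the solution through $Hy$, and we have to control this dependence. By \eqref{est:rec}, for each $n$ there is $C_n$, depending only on $n$ and $\lambda$, such that $|y(t)|\leq C_nM(0)$ for $t\leq n$. Therefore
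\[
 |Hy(t)|\leq C_nM(0)+e^{-n/\lambda}S(T)\qquad\mbox{for } t\leq0,
\]
where the last term is absent if $\lambda=0$. Since $V_e\leq|q_e|^2$ and $\alpha k\leq\beta$, we have
\[
 \mathcal L(0)\leq\tfrac12M(0)^2+\beta|q(0)|^2,\qquad |q(0)|\leq2|Hy(0)|+M(0).
\]
On $(-1,0)$ we have $|f|\leq M(0)$ and $|Kf|\leq M(0)+\alpha|b|$. There $b=2(Hy-y)/\lambda$ if $\lambda>0$, and $b=0$ if $\lambda=0$. We choose $n$ large, depending only on $\lambda$, and apply Young's inequality. The right-hand side of \eqref{est:L} is then at most $CM(0)^2+\frac1{24}S(T)^2$, with some $C\geq1$.

On the other hand, $V_e\geq-|y_e|^2/2$ and $\beta<5/6$ give $\mathcal L(T)\geq\frac12|x(T)|^2-\frac5{12}S(T)^2$. Hence
\[
 \frac12|x(T)|^2+J(T)\leq CM(0)^2+\frac{11}{24}S(T)^2\qquad\mbox{for all } T>0 .
\]
As $S$ is nondecreasing and $S(0)\leq M(0)$, this implies $S(T)^2\leq24CM(0)^2$, and then $J(T)\leq12CM(0)^2$. The bound on $\sup_nl_n$ follows from \eqref{est:rec}, because $c<1$.
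\end{proof}

\section{Global consensus and instability - proof of Theorem \ref{thm:main}}\label{sec:cons}

We pass from integrability to exponential decay by the classical argument of Datko \cite{Datko}.

\begin{lemma}\label{lem:exp}
Let $k<\kappa$. Suppose that along a solution $\psi_e\geq\upsi>0$ for all edges and almost all $t>0$. Then $M(t)\leq Ce^{-\nu t}M(0)$, where $C,\nu>0$ depend only on $\lambda$, $k$ and $\mu_2\upsi$.
\end{lemma}

\begin{proof}
Since $\xi$ has zero mean, $D\geq\mu_2\upsi|\xi|^2$. Lemma \ref{lem:diss} thus gives $\int_0^\infty|\xi|^2\,\d t\leq CM(0)^2$. With \eqref{est:xdot} and $\wtx=\xi-\lambda\dot\wtx$ we obtain
\[
 \sum_{n\geq0}m_n^2\leq2\int_{-1}^\infty\left(|x|^2+|\dot x|^2\right)\d t\leq CM(0)^2 .
\]
By \eqref{est:rec} and $c<1$, a bound of the same form holds for $\sum_nl_n^2$. So $\Sigma_n:=\sum_{j\geq n}M(j)^2$ satisfies $\Sigma_0\leq CM(0)^2$ with some $C>1$. The system is autonomous, and therefore
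\[
 \Sigma_n\leq CM(n)^2=C(\Sigma_n-\Sigma_{n+1})\qquad\mbox{for all } n\geq0.
\]
It follows that $M(n)^2\leq\Sigma_n\leq C(1-1/C)^nM(0)^2$.
\end{proof}

We can now prove the three parts of Theorem \ref{thm:main}.

\begin{proof}
For $k\leq\kappa$, Lemma \ref{lem:diss} shows that consensus is stable and that $\zeta$ is bounded along each solution. Since $\psi$ is positive, $\psi_e\geq\upsi$ for some $\upsi>0$ depending on the solution. Part (i) now follows from Lemma \ref{lem:exp}.

\emph{Part (ii).} Let $k=\kappa$. Suppose first that $\psi(r_0)=1$ for some $r_0>0$, so that $\psi=1$ on $[0,r_0]$. Let $v\neq0$ satisfy $Lv=kv$. By \eqref{eq:crit}, $x(t)=\eta\cos(wt)v$ solves \eqref{eq:HK} for small $\eta>0$, and it does not tend to consensus.

Suppose now that $\psi(r)<1$ for all $r>0$. Fix a solution, an edge $e$ and $\eps>0$. Let $Z$ be the set of times at which both $|\zeta_e|\geq\eps$ and $|\xi_e|\geq\eps$. On $Z$ the integrand in \eqref{est:diss} is at least $a_e\upsi(1-\psi(\eps))\eps^2$, so $Z$ has finite measure.

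Put $z:=\wtx_e$. For almost every $t\notin Z$ there is $\lambda'\in\{\lambda,\theta\lambda\}$ with $|z+\lambda'\dot z|<\eps$. If also $|z|>2\eps$, we take the scalar product with $z/|z|$ and get $|z|+\lambda'\ddt|z|<\eps$. This forces $\lambda'>0$ and $\ddt|z|\leq-(|z|-2\eps)/(1+\lambda)$. Since $z$ and $\dot z$ are bounded, $\rho:=\max\{|z|-2\eps,0\}$ satisfies
\[
 \dot\rho\leq-\frac{\rho}{1+\lambda}+C\,\mathbf 1_Z
\]
almost everywhere. Hence $\rho(t)\to0$. As $\eps$ and $e$ were arbitrary and the graph is connected, $x(t)\to0$. Then $l_n\to0$ by \eqref{est:rec}, and so $M(t)\to0$.

\emph{Part (iii).} Let $k>\kappa$, let $s_0$ be the zero provided by Lemma \ref{lem:root}, and let $v$ be a real unit vector with $Lv=kv$. Assume, for contradiction, that consensus is stable. Consider the solution with the constant initial datum $\eta v$, $\eta>0$. For small $\eta$ it is bounded together with its derivative, and by \eqref{ass:psi},
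\[
 \eps:=\max_e\esssup_{t>0}\,(1-\psi_e)\to0\qquad\mbox{as }\eta\to0 .
\]
By \eqref{eq:weak} we have $\dot x=-L\xi+r$ with $|r|\leq k\eps|\xi|$. The Laplace transform gives, for $\re s>0$,
\begin{equation}\label{eq:Laplace}
 \bigl(I+G(s)L\bigr)\hat\xi(s)=\frac{\eta v}{s}+G(s)\hat r(s).
\end{equation}

Choose $\gamma\in(0,\re s_0)$ such that, for each $j$, the function $1+\mu_jG$ has no zero on the line $\re s=\gamma$ and $\mu_j\lambda e^{-\gamma}\neq1$. This excludes only countably many values. Along this line $|G(s)|\to\lambda e^{-\gamma}$ as $|s|\to\infty$, so both $G$ and $(I+GL)^{-1}$ are bounded on it. With $\|g\|_\gamma:=\|e^{-\gamma t}g\|_{L^2(0,\infty)}$, Plancherel's theorem yields
\[
 \|\xi\|_\gamma\leq C\bigl(\eta+\|r\|_\gamma\bigr)\leq C\bigl(\eta+k\eps\|\xi\|_\gamma\bigr),
\]
where $C$ does not depend on $\eta$. For small $\eta$ we conclude that $\|r\|_\gamma\leq C\eps\eta$. Since $\re s_0>\gamma$, this gives $|\hat r(s_0)|\leq C\eps\eta$. Now multiply \eqref{eq:Laplace} at $s=s_0$ by $v$. The left-hand side vanishes, so $\eta/|s_0|\leq C\eps\eta$. This is impossible for small $\eta$.
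\end{proof}

\begin{remark}\label{rem:Popov}
The monotonicity of $\psi$ enters the proof of Lemma \ref{lem:diss} only through Lemma \ref{lem:chain}. For $\lambda=0$ and continuous $\psi$, that lemma is the ordinary chain rule for $U$. Part (i) of Theorem \ref{thm:main} with $\lambda=0$ therefore holds for all continuous $\psi:[0,\infty)\to(0,1]$. Thus the periodic solutions of Theorem \ref{thm:counter} have no counterpart without anticipation.
\end{remark}

\section{Clustering and large groups - proofs of Theorems \ref{thm:clust} and \ref{thm:unif}}\label{sec:clust}

For Theorem \ref{thm:clust} we follow the moments of the empirical measure, as is done for undelayed models in \cite{CFT}; see also \cite{JM}. In our setting the moments need not be monotone in time, but Lemma \ref{lem:diss} shows that they have finite variation.

\begin{proof}[Proof of Theorem \ref{thm:clust}]
By Lemma \ref{lem:diss}, $x$ and $\xi$ are bounded and $D\in L^1(0,\infty)$. By \eqref{est:xdot}, $\dot x$ is square integrable, and so is $x-\xi=\int_{t-1}^t\dot x\,\d s-\lambda\dot\wtx$. Let $g:\R^d\to\R$ be smooth. We use \eqref{eq:weak} with $v_i=\nabla g(\xi_i)$ and the local Lipschitz continuity of $\nabla g$ to get
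\[
 \Bigl|\ddt\sum_ig(x_i)\Bigr|\leq\Bigl|\sum_i\nabla g(\xi_i)\cdot\dot x_i\Bigr|+C|x-\xi||\dot x|\leq C\bigl(D+|x-\xi||\dot x|\bigr).
\]
The right-hand side is integrable, so $\sum_ig(x_i(t))$ converges for every smooth $g$. Any two limit points of $x(t)$ therefore differ by a permutation of the agents, and the set of limit points is finite. It is also nonempty and connected, since $x$ is bounded and continuous. Hence it consists of a single point $x^\infty$.

Suppose that $0<|x_e^\infty|<r<R$ for some edge $e$ and some $r$. Since $\xi-\wtx$ and $\zeta-\wtx$ are square integrable, we have $|\zeta_e|\leq r$ and $|\xi_e|\geq|x_e^\infty|/2$ outside a set of finite measure. At those times $D\geq a_e\psi(r)|x_e^\infty|^2/4>0$, which contradicts $D\in L^1(0,\infty)$.
\end{proof}

Lemma \ref{lem:diss} controls the opinions in mean square, uniformly in $N$. For Theorem \ref{thm:unif} we need a uniform bound on each individual agent.

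\begin{proof}[Proof of Theorem \ref{thm:unif}]
After rescaling, $a_{ij}=k/N$ and $\mu_2=k$. By Lemma \ref{lem:exp} it suffices to find a positive lower bound for $\psi_e$ that depends only on $\lambda$, $\psi$ and $R_0$. This is trivial if $\inf\psi>0$, so we assume that $\psi(r)\to0$ as $r\to\infty$.

We have $M(0)\leq2\sqrt NR_0$. By Lemma \ref{lem:diss} there is $Q\geq R_0$, depending only on $\lambda$ and $R_0$, such that $|\xi|,|\zeta|\leq\sqrt NQ$ almost everywhere. Fix $i\in[N]$ and let $p_i:=\frac1N\sum_j\psi(|\zeta_j-\zeta_i|)\leq1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:single}
 \dot x_i=-kp_i\xi_i+r_i,\qquad |r_i|\leq k\sqrt{p_i}\,Q .
\end{equation}
Chebyshev's inequality gives
\begin{equation}\label{est:p}
 \frac34\,\psi(|\zeta_i|+2Q)\leq p_i\leq\psi(|\zeta_i|/2)+\frac{4Q^2}{|\zeta_i|^2}.
\end{equation}

Put $\eps:=\frac{1-c}{16\kappa(1+\lambda)}$. By \eqref{est:p} there is $\rho_0$, depending only on $\eps$, $Q$ and $\psi$, such that $p_i\leq\eps$ whenever $|\zeta_i|\geq\rho_0$. If instead $|\zeta_i|<\rho_0$, then $|\xi_i|\leq\rho_0+\lambda|\dot\wtx_i|$. In both cases \eqref{eq:single} yields
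\begin{equation}\label{est:single}
 |\dot x_i|\leq\kappa\bigl(\rho_0+Q+\eps|\wtx_i|\bigr)+c\,|\dot\wtx_i| .
\end{equation}
The assumption on $\psi$ allows us to choose $\rho\geq3Q$ such that
\[
 \max\Bigl\{R_0,\ \frac{\kappa(\rho_0+Q+\eps\rho)}{1-c}\Bigr\}\leq\frac{\rho}{8(1+\lambda)},\qquad \rho^2\psi(2\rho)\geq3Q^2 .
\]
If $|x_i|\leq\rho$ on $[-1,T]$, then \eqref{est:single} gives $|\dot x_i|\leq\frac{\rho}{8(1+\lambda)}$ almost everywhere on $[-1,T]$. Consequently,
\begin{equation}\label{est:close}
 |\xi_i-x_i|\leq\rho/8,\qquad|\zeta_i-x_i|\leq\rho/8\qquad\mbox{almost everywhere on }[0,T].
\end{equation}

Suppose that $|x_i|$ reaches the value $\rho$ for the first time at $T>0$. Shortly before $T$ we have $|x_i|\geq7\rho/8$ and $|\zeta_i|+2Q\leq2\rho$, so that $\rho\sqrt{p_i}\geq3Q/2$ by \eqref{est:p}. For almost all such times \eqref{eq:single} and \eqref{est:close} give
\[
 \ddt|x_i|\leq k\sqrt{p_i}\Bigl(Q-\frac34\rho\sqrt{p_i}\Bigr)<0,
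\]
a contradiction. Hence $|x_i|<\rho$ for all times and all $i\in[N]$. By \eqref{est:close} we get $|\zeta_e|\leq3\rho$, and therefore $\psi_e\geq\psi(3\rho)>0$.
\end{proof}

\end{document}
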